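# The Rate Cost of a Small Cloud Alphabet for Strong Interference and Multiple Access Channels With Common Message

Claude

*Autonomous unpublished manuscript*

*Abstract*—The rate region of Monemizadeh, Hodtani and Fehri specializes to the capacity regions of the strong interference channel and the compound multiple access channel with common message. There the rates cannot be improved, and we ask how far the remaining auxiliary variable, the cloud center, can be shrunk. For inputs with at most $m$ letters and arbitrary finite outputs, $m^2+5$ cloud letters suffice. We construct a single-receiver channel that needs at least $(m-2)^2+1$. We then find the worst-case loss in common rate, at fixed private rates, when only $K$ letters are allowed. With two receivers and $14\le K\le m^2$, it is $\frac12\log(m^2/K)$ to within five bits. With one receiver and $K=\lceil m^\kappa\rceil$, it is asymptotic to $(1-\kappa)\log m$ for $0<\kappa\le\frac12$ and to $(\sqrt2-\sqrt\kappa)^2\log m$ for $\frac12\le\kappa<2$. For each such $\kappa$, a worst-case gap of order $\log m$ remains even if all three rates may be reduced.

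## I. INTRODUCTION

Two senders that share a message can correlate their inputs. In single-letter rate regions this correlation is described by a cloud center, on which the senders superimpose their own codewords. Monemizadeh, Hodtani and Fehri [1] build their region for the cognitive radio channel with common message on such a variable, taken from an arbitrary finite set. They specialize the region to the compound multiple access channel with common message (CMACC) and the strong interference channel with common message (SICC). In both cases it is the capacity region [2]. When the two outputs coincide, it is the Slepian–Wolf region of the multiple access channel with common message (MACC) [3].

In these cases only the description of the region can be improved, and the size of the cloud alphabet sets the dimension of the optimization needed to evaluate it. For the MACC, Willems' bound is $\min\{|\mathcal X_1||\mathcal X_2|+2,|\mathcal Y|+3\}$ [4], and the support lemma [5] gives a similar bound for two receivers. A much smaller alphabet might be expected to suffice, since every joint distribution of two $m$-ary inputs is a mixture of only $m$ product distributions.

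Most work on auxiliary alphabets gives upper bounds, as does the perturbation method of [6]. Lower bounds for a different formula, on the broadcast channel, appear in [7]. The closest earlier work known to us is Witsenhausen's study [8] of Wyner's common information [9], to which we credit the idea that an optimal mixture of product distributions may need many terms. There the joint distribution is prescribed, whereas here the senders choose it. We know of no earlier result that matches the leading term of Willems' bound or finds the worst-case rate lost below it.

In this paper we do both. We borrow the soft covering estimate [9], [10], the use of a random set of admissible input pairs to defeat independent inputs [11], the counting argument of [12], and the argument that a nondegenerate bimatrix game has finitely many equilibria [13]. The forms we need are proved below. Section II gives the definitions and Section III the results. Section IV treats related models, Section V concludes, and the appendices contain the proofs.

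## II. DEFINITIONS

Logarithms are to base two, $h$ is the binary entropy function, $t^+=\max(t,0)$, and $X=(X_1,X_2)$. Each input alphabet has at most $m$ letters. The output alphabets are finite and otherwise unrestricted.

*Definition 1 (Channels):* On a discrete memoryless channel $p(y_1y_2|x_1x_2)$, sender $i$ knows a common message of rate $R_0$ and its own message of rate $R_i$. In a CMACC both receivers decode all three messages. In an SICC receiver $i$ decodes the common message and message $i$, and all product inputs satisfy
$$I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1).$$
A MACC has $Y_1=Y_2=Y$ and is a special case of both.

*Definition 2 (Region With $K$ Cloud Letters):* Consider distributions
$$p(w)\,p(x_1|w)\,p(x_2|w)\,p(y_1y_2|x_1x_2). \tag{1}$$
Let $\mathcal S_K$ be the set of nonnegative triples such that, for some distribution (1) with $|\mathcal W|\le K$ and for $j=1,2$,
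$$R_1\le I(X_1;Y_j|X_2W) \tag{2-1}$$
$$R_2\le I(X_2;Y_j|X_1W) \tag{2-2}$$
$$R_1+R_2\le I(X;Y_j|W) \tag{2-3}$$
$$R_0+R_1+R_2\le I(X;Y_j). \tag{2-4}$$

This is the region of [1, Sections IV-D and IV-E] with $W_0=W$ and $W_i=X_i$. By data processing, the latter choice loses nothing. The union $\mathcal S=\bigcup_K\mathcal S_K$ is the capacity region of each channel in Definition 1 [2], [3].

The support lemma [5, Appendix C] states that the averages of $d$ continuous functions over a connected compact set of distributions can be reproduced with at most $d$ atoms. Preserving $p(x_1x_2)$ and the six terms in (2-1)–(2-3) gives $\mathcal S=\mathcal S_{m^2+5}$. For a MACC it gives $\mathcal S=\mathcal S_{m^2+2}$.

*Definition 3 (Loss):* For $(0,R_1,R_2)\in\mathcal S$, let $\rho(R_1,R_2)$ and $\rho_K(R_1,R_2)$ be the largest $R_0$ allowed by $\mathcal S$ and $\mathcal S_K$, respectively. For $K\ge6$ the latter exists, since the six conditional terms can be preserved. Let $\Lambda_{\rm CMACC}(m,K)$ be the supremum of $\rho-\rho_K$ over all channels and private rates. Define $\Lambda_{\rm SICC}$ and $\Lambda_{\rm MACC}$ by restricting the channel to those classes.

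## III. MAIN RESULTS

### A. The Alphabet Needed for the Exact Region

The quadratic bound has the correct leading constant, even with one receiver.

*Theorem 1:* For every $m\ge3$ there is a MACC with $m$-ary inputs for which $\mathcal S_K\ne\mathcal S$ whenever $K\le(m-2)^2$.

*Proof:* See Appendix A.

### B. The Loss With Two Receivers

*Theorem 2:* Let $m\ge4$ and $n=\lfloor(m+3)/5\rfloor$.

(a) On every CMACC, each triple of $\mathcal S$ with $R_0\ge\log m$ lies in $\mathcal S_{2m}$. Moreover, for $14\le K\le m^2$,
$$\rho_K\ge\frac{\log\lfloor K/14\rfloor}{2\log m}\,\rho-2. \tag{3}$$

(b) For each $0<\eta\le\frac12$ there is an SICC with $(2\eta\log n,\eta,\eta)\in\mathcal S$ on which, for every $K$, each triple $(R_0,\eta,\eta)\in\mathcal S_K$ has $R_0\le\eta\log K$.

(c) For $14\le K\le m^2$,
$$\tfrac12\log\frac{m^2}{K}-3\le\Lambda_{\rm SICC}(m,K)\le\Lambda_{\rm CMACC}(m,K)\le\tfrac12\log\frac{m^2}{K}+5. \tag{4}$$

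*Proof:* See Appendix B.

Thus there is a threshold near $R_0=\log m$. At or above this rate, $2m$ letters always suffice. Less than three bits below it, $n^2\ge m^2/36$ letters can be necessary. Taking $\eta$ small also shows that no cardinality bound can depend on the rates alone.

### C. The Loss With One Receiver

For $0<\kappa<2$ define
$$\psi(\kappa)=\max_{1\le z\le2}\frac{(2-z)(z-\kappa)}{z}=\begin{cases}1-\kappa,&\kappa\le\frac12,\\[2pt] (\sqrt2-\sqrt\kappa)^2,&\kappa\ge\frac12.\end{cases} \tag{5}$$

*Theorem 3:* For every $0<\kappa<2$,
$$\lim_{m\to\infty}\frac{\Lambda_{\rm MACC}(m,\lceil m^\kappa\rceil)}{\log m}=\psi(\kappa).$$

*Proof:* See Appendices C and D.

By (4), the corresponding limit for two receivers is $1-\kappa/2$, which is strictly larger. With $K=m$ the two limits are $3-2\sqrt2\approx0.172$ and $1/2$.

Theorems 2 and 3 hold the private rates fixed. The next result allows them to be reduced as well.

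*Theorem 4:* Let $0<\kappa<2$. For all sufficiently large $m$ there are a MACC and a triple $(R_0,R_1,R_2)\in\mathcal S$ such that, with $\Delta=\frac{(2-\kappa)^2}{100}\log m$, the triple $(R_0-\Delta,R_1-\Delta,R_2-\Delta)$ is nonnegative and lies outside $\mathcal S_{\lceil m^\kappa\rceil}$.

*Proof:* See Appendix D.

Hence no fixed power of $m$ below the second gives a constant gap to capacity on all channels. Since $\psi(\kappa)\le(2-\kappa)^2/2$, the order $(2-\kappa)^2$ is best possible for the MACC.

## IV. RAMIFICATIONS OF MAIN RESULTS

### A. Time Sharing

*Remark 1:* All the lower bounds remain valid if every term in (2) is also conditioned on a time-sharing variable $Q$ of unlimited size. In Appendix A, the total rate forces the same input distribution for every value of $Q$. In Appendices B and D, the conditional terms are analyzed with $(Q,W)$ in place of $W$, and the bound on the total rate uses only $H(W|Q)\le\log K$.

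### B. Interference Channel With Common Message

*Remark 2:* The private layers of [1] do not remove the loss in Theorem 2. Take the distributions of [1, Remark 3], with $X_i$ a function of $(W_0,W_i,U_i)$. Inequalities (4-1), (4-9) and (4-12) of [1] imply
$$R_1\le I(X_1;Y_1|X_2W_0),\quad R_2\le I(X_2;Y_2|X_1W_0),\quad R_0+R_1\le I(X;Y_1).$$
On the channel of Theorem 2(b), with $R_1=R_2=\eta$, the first two force $H(X|W_0)\le2$, as shown in Appendix B. The third then gives $R_0\le\eta(\log|\mathcal W_0|+1)$.

### C. Multiple Access Channel With Conferencing Encoders

*Remark 3:* Take conference capacities $C_{12}=R_0$ and $C_{21}=0$. For any distribution (1), the pair $(R_0+R_1,R_2)$ satisfies the inequalities of Willems' capacity region [4] exactly when $(R_0,R_1,R_2)$ satisfies (2). By Theorem 1, that formula can also need $(m-2)^2+1$ auxiliary letters.

### D. Cognitive Radio Channel With Common Message

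*Remark 4:* We use [1] only for senders that are independent given $W_0$. Without this restriction, its Theorem 1 needs a correction. Let $Y_1=Y_2=X_2$ be a fair bit, let $W_1$ be an independent fair bit, and put $W_2=(W_1,X_2)$. Let $W_0,U_1,U_2$ be constant. All sixteen bounds of that theorem equal one, so it admits $S_1=S_2=1$ with $T_0=T_1=T_2=0$, although the sum capacity is one. The cause is a surplus term $I(W_1;W_2|W_0)$ in bounds such as its (3-1) and (3-9). This term vanishes in every case considered above.

## V. CONCLUSION

For the MACC, SICC and CMACC with $m$-ary inputs, the worst-case size of the cloud alphabet is $m^2-O(m)$. For smaller alphabets, we found the worst-case loss of common rate at fixed private rates, to within five bits for two receivers and to first order for one. The exact worst-case size and the best constant in Theorem 4 are not determined here.

## APPENDIX A
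## PROOF OF THEOREM 1

The channel mixes two experiments. The first has only finitely many optimal product inputs. The second singles out a generic mixture of them.

**First experiment:** Put $n=m-2$ and let both input alphabets be $\{+,-,1,\dots,n\}$. The function $d(t)=1-h((1+t)/2)$ is even and maps $[0,1]$ homeomorphically onto itself. Choose $\theta>0$ with $d(\theta)=\frac12$.

Call $D\in(0,1)^{n\times n}$ generic if every square submatrix of $[D\,|\,\mathbf 1]$ is nonsingular, where $\mathbf 1$ is the all-ones column. Generic matrices form a dense open set. The relation
$$d(D_{ij})+d(C_{ji})=1$$
defines a homeomorphism $D\mapsto C$, so we may choose both $D$ and $C$ generic.

For $1\le i,j\le n$, define the following $2m-2$ functions on input pairs. All unlisted values are zero.
$$\phi_i(i,j)=D_{ij},\qquad \phi_i(i,\pm)=-\theta,\qquad \phi_0(\pm,x_2)=\pm\theta,$$
$$\phi'_j(i,j)=C_{ji},\qquad \phi'_j(\pm,j)=-\theta,\qquad \phi'_0(x_1,\pm)=\pm\theta.$$
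Then $\sum_\phi d(\phi(x))=1$ for every pair $x$.

The receiver observes the label of a uniformly chosen function $\phi$, together with a random sign of mean $\phi(X)$. Under input distribution $p$, the mutual information is
$$g(p)=\frac{1-\sum_\phi d(\mathbb E_p\phi(X))}{2m-2}.$$
It equals $g^*=1/(2m-2)$ if all the means $\mathbb E_p\phi(X)$ vanish, and is smaller otherwise.

**Optimal product inputs:** Let $\mathcal F$ be the set of product distributions $a\times b$ with $g=g^*$. They are described by $a_+=a_-$, $b_+=b_-$ and
$$a_i\Big(\sum_jD_{ij}b_j-2\theta b_+\Big)=0,\qquad b_j\Big(\sum_iC_{ji}a_i-2\theta a_+\Big)=0.$$
Let $I,J\subseteq\{1,\dots,n\}$ index the positive $a_i$ and $b_j$. The nonzero vector $(b_J,-2\theta b_+)$ lies in the kernel of an $|I|\times(|J|+1)$ submatrix of $[D\,|\,\mathbf 1]$. Genericity gives $|I|\le|J|$, and symmetrically $|J|\le|I|$. The kernel is therefore one-dimensional, so $(I,J)$ determines $b$, and likewise $a$. Hence $\mathcal F$ is finite.

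The choice $I=J=\emptyset$ gives a member $p_\emptyset$ of $\mathcal F$, and each choice $I=\{i\}$, $J=\{j\}$ gives a member $p_{ij}$. Among these, only $p_{ij}$ gives positive mass to $(i,j)$. They are thus the vertices of a simplex of dimension $n^2$.

The convex hulls of at most $n^2$ members of $\mathcal F$ are finitely many sets of smaller dimension. Choose $p^\circ$ in the relative interior of the simplex, outside all these sets, and with weight more than $\frac12$ on $p_\emptyset$. Then $g(p^\circ)=g^*$, and every entry of $p^\circ$ is positive. Every entry is also less than $\frac12$. For $(i,j)$ this follows from the weight on $p_\emptyset$, and each other entry has an equal twin obtained by changing a sign.

**Second experiment:** The receiver observes a random pair $x$, drawn with probability $\pi(x)$ proportional to $1/h'(p^\circ(x))$, and learns whether $X=x$. The mutual information is
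$$f(p)=\sum_x\pi(x)h(p(x))\in[0,1].$$
This function is strictly concave, and its partial derivatives at $p^\circ$ are all equal. So $p^\circ$ is its unique maximizer.

**The channel:** Perform the first experiment with probability $1-\varepsilon$ and the second with probability $\varepsilon$, on disjoint output alphabets. Then $I(X;Y)=(1-\varepsilon)g(p)+\varepsilon f(p)$ is uniquely maximized at $p^\circ$.

Let $W$ index the decomposition of $p^\circ$ into the vertices of the simplex. Then
$$(R_0,R_1,R_2)=\big(I(W;Y),\,I(X_1;Y|X_2W),\,I(X_2;Y|W)\big)\in\mathcal S.$$
Its total rate is $\max_p I(X;Y)$, and $R_1+R_2\ge(1-\varepsilon)g^*$.

Suppose this triple is attained by $n^2$ product distributions $p_w$ with weights $\lambda_w\ge0$. By (2-4) and (2-3),
$$\sum_w\lambda_wp_w=p^\circ,\qquad \sum_w\lambda_wg(p_w)\ge g^*-\frac{\varepsilon}{1-\varepsilon}. \tag{A-1}$$
The decompositions satisfying the first condition form a compact set that does not depend on $\varepsilon$. By the choice of $p^\circ$, we have $\sum_w\lambda_wg(p_w)<g^*$ throughout this set. So (A-1) is impossible for small $\varepsilon>0$. ∎

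## APPENDIX B
## PROOF OF THEOREM 2

From now on $L=\log m$. For any real random variable $Z$, Jensen's inequality gives
$$\mathbb EZ^+\le\mathbb E\log(1+2^Z)\le\log(1+\mathbb E2^Z). \tag{B-1}$$
For an output $Y$, let $\imath=\log\frac{p(Y|W)}{p(Y)}$. Then $\mathbb E2^{-\imath}\le1$ and
$$\mathbb E2^{\imath}=\sum_{w,x,y}p(x|w)\,p(y|x)\,p(w|y)\le m^2. \tag{B-2}$$
By (B-1),
$$\mathbb E\imath^+\le I(W;Y)+1,\qquad \mathbb E(\imath-2L)^+\le1. \tag{B-3}$$

*Lemma 1:* For any integer $N\ge1$, a distribution (1) can be replaced by one with at most $14N$ cloud letters so that the six terms in (2-1)–(2-3) are unchanged and each $I(X;Y_j)$ falls by at most $\mathbb E\log(1+2^{\imath_j}/N)$. Here $\imath_j$ is $\imath$ for $Y=Y_j$ under the original distribution.

*Proof:* Keep $p(x|w)$ fixed. The distributions of $W$ that preserve the six terms form a polytope whose vertices have at most seven atoms. Write $p(w)=\sum_vp(v)p(w|v)$, where $v$ ranges over these vertices.

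Draw $V_1,\dots,V_N$ independently from $p(v)$ and put $\hat p(w)=\frac1N\sum_lp(w|V_l)$. Each $\hat p$ preserves the six terms and has at most $7N$ atoms. The average value of $I(X;Y)$ under $\hat p$ is $I(X;Y|V^N)=I(X;Y)-I(V^N;Y)$.

In evaluating the last term we may, by symmetry, generate $Y$ from $V_1$. Jensen's inequality over $V_2,\dots,V_N$ gives
$$I(V^N;Y)=\mathbb E\log\frac{\sum_lp(Y|V_l)}{Np(Y)}\le\mathbb E\log\Big(1+\frac{p(Y|V_1)}{Np(Y)}\Big)\le\mathbb E\log\Big(1+\frac{2^{\imath}}N\Big).$$
The last step uses $p(y|v)=\sum_wp(w|v)p(y|w)$ and the convexity of $t\log(1+t/N)$.

Finally, the average of the pair $(I(X;Y_1),I(X;Y_2))$ lies in the convex hull of its finitely many values in the plane. It is therefore dominated by a convex combination of two of them. Mix the two corresponding distributions $\hat p$ and use the concavity of mutual information in the input. ∎

**Proof of (3):** Let $N=\lfloor K/14\rfloor\ge K/28$ and $\theta=(\log N)/(2L)\in[0,1]$. Since $\imath-\log N=(1-\theta)\imath+\theta(\imath-2L)$, (B-3) gives
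$$\mathbb E\log(1+2^\imath/N)\le1+\mathbb E(\imath-\log N)^+\le(1-\theta)I(W;Y)+2.$$
After Lemma 1, the right side of (2-4) is thus at least
$$(1-\theta)I(X;Y_j|W)+\theta I(X;Y_j)-2\ge R_1+R_2+\theta R_0-2.$$
Common rate zero is always allowed by (2-3). This proves (3). For $R_0\le L$, the loss is at most $(1-\theta)L+2=\frac12\log(m^2/N)+2$.

**Large common rates:** If $R_0\ge L$, then (2-4) implies that $I(X_1;Y_j|X_2)$ and $I(X_2;Y_j|X_1)$ are both at least $R_1+R_2$. Let $Q\in\{1,2\}$ be independent of the inputs, with $\Pr[Q=2]=R_1/(R_1+R_2)$. If both rates are zero, take any such $Q$.

The cloud center $W=(Q,X_Q)$ has at most $2m$ values and satisfies (1) and (2). This completes (a). For this $W$,
$$\mathbb E2^\imath=\sum_q\Pr[Q=q]\sum_{x_q,y}p(y|x_q)p(x_q|y)\le m.$$
So Lemma 1 loses at most $\log(1+m/N)\le1+\frac12\log(m^2/N)$. Since $2+\frac12\log28<5$, the two cases give the upper bound in (4).

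**The channel for (b):** Call $(i,j)\in\{1,\dots,n\}^2$ a cell. Assign to it two letters of each sender:
$$x_1\in\{(+,i),\,(-,j)\},\qquad x_2\in\{(+,i+j),\,(-,i+2j)\}.$$
The input alphabets consist of these letters, and have sizes $2n\le m$ and at most $5n-3\le m$. An input pair belongs to at most one cell. Call it admissible if it belongs to one.

The channel draws $S$ uniformly from the $n^2$ cells and one dummy symbol. For an admissible pair, $B$ is the sign of $x_2$, reversed if $S$ is the cell of the pair. For any other pair, $B$ is a fair random sign.

Receiver 1 observes $X$ with probability $\eta$ and an erasure otherwise. Receiver 2 always observes $X_1$, and with probability $\eta$ it also observes $(S,B)$.

For independent pairs $(W_1,X_1)$ and $(W_2,X_2)$,
$$I(W_1;Y_1|W_2)=\eta I(W_1;X_1)\le I(W_1;Y_2|W_2),$$
$$I(W_2;Y_2|W_1)\le\eta I(W_2;X_2)=I(W_2;Y_1|W_1).$$
So the channel is an SICC, both in the sense of Definition 1 and in that of [1].

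Let $W$ be a uniform cell, and let each sender choose uniformly between its two letters in that cell. The bounds (2-1)–(2-3) are $\eta,\eta,2\eta$ at receiver 1 and $1,\eta,1+\eta$ at receiver 2. Also,
$$I(X;Y_1)=\eta(2\log n+2)\le1+\log n=H(X_1)\le I(X;Y_2).$$
Hence $(2\eta\log n,\eta,\eta)\in\mathcal S$.

**Converse for (b):** Consider any distribution (1) that supports $R_1=R_2=\eta$. Inequality (2-2) at receiver 2 forces $I(X_2;B|SX_1W)=1$. So, for each $(w,x_1)$ of positive probability, the input pair is admissible almost surely, and $B$ is unbiased for every value of $S$. Compare the dummy value of $S$ with a cell containing $x_1$. This shows that the two letters of sender 2 in that cell have equal probability given $w$.

Fix $w$ and put
$$U=\{u:p((+,u)|w)>0\},\qquad V=\{v:p((-,v)|w)>0\},$$
where the probabilities are those of $X_2$. Both sets are nonempty. If sender 1 uses $(+,i)$, then $V=\{2u-i:u\in U\}$. If it uses $(-,j)$, then $V=\{u+j:u\in U\}$.

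Comparing maxima shows that sender 1 uses at most one letter of each sign. If it uses two letters, comparing diameters shows that $|U|=|V|=1$.

Now (2-1) at receiver 1 requires $H(X_1|W)\ge1$, so sender 1 uses two letters for every $w$. Therefore $H(X|W)\le2$, and
$$R_0+2\eta\le I(X;Y_1)=\eta H(X)\le\eta(\log K+2).$$
This proves (b). With $\eta=\frac12$ and $n\ge m/6$, it gives the lower bound in (4). ∎

## APPENDIX C
## PROOF OF THE UPPER BOUND IN THEOREM 3

Lemma 1 loses rate only where $\imath$ is large. We show that if $\imath$ were large too often, using an input as the cloud center would improve the private rates.

**Choice of the cloud center:** Fix a MACC, a triple in $\mathcal S$, and the input distribution $p(x_1x_2)$ of a distribution attaining it. The pairs satisfying (2-1)–(2-3) for some $W$ with this input distribution form a compact convex set. Choose $W$ to attain a Pareto-optimal pair that dominates $(R_1,R_2)$.

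After exchanging the senders if necessary, this pair maximizes $R_1+\mu R_2$ for some $\mu\in[0,1]$. For a given $W$, the maximum of that sum under (2-1)–(2-3) is
$$\Phi(W)=I(X_1;Y|X_2W)+\mu I(X_2;Y|W).$$
So our $W$ maximizes $\Phi$ among cloud centers with this input distribution, and it still supports the original triple. By Lemma 1, the loss with $\lceil m^\kappa\rceil$ letters is at most
$$\mathbb E(\imath-\kappa L)^++O(1). \tag{C-1}$$

**Classes:** Fix $\delta>0$ with $1/\delta$ an integer. Let $\alpha$ be the largest multiple of $\delta$ in $[0,2]$ with $p(X_1|W)\le m^{-\alpha}$. Define $\beta$ in the same way from $X_2$, and put $T=(\alpha,\beta)$. The inputs are independent given $(W,T)$. Also $H(T)=O(1)$ and $\Phi(W,T)\ge\Phi(W)-2H(T)$.

Take any sequence of channels and triples with $m\to\infty$. Pass to a subsequence on which $\mu$, the class probabilities, and the finitely many bounded ratios below converge. By (B-3), a class of vanishing probability contributes $o(L)$ to (C-1). This includes the classes with $\alpha=2$ or $\beta=2$, whose total probability is at most $2/m$.

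Fix a class $t=(\alpha,\beta)$ whose probability $P_t$ has a positive limit. On other symbols, the subscript $t$ denotes conditioning on $T=t$. Counting letters gives
$$H_t(X_1|W)\le(\alpha+\delta)L,\qquad H_t(X_2|W)\le(\beta+\delta)L.$$

**Two competing cloud centers:** Start from $(W,T)$ and replace $W$ by $X_2$ on the event $T=t$. The result is a valid cloud center, and $\Phi$ changes by
$$P_t\big[I_t(W;Y|X_2)-\mu I_t(X_2;Y|W)\big].$$
If we use $X_1$ instead, $\Phi$ changes by at least
$$P_t\big[\mu I_t(W;Y|X_1)-I_t(X_1;Y|X_2W)\big],$$
because $I_t(X_2;Y|X_1W)\ge I_t(X_2;Y|W)$. By the optimality of $W$, neither change exceeds $2H(T)$.

Put $g_i=\lim I_t(W;Y|X_i)/L$, $a=\alpha+\delta$ and $b=\beta+\delta$. We obtain $g_2\le\mu b$ and $\mu g_1\le a$. Hence
$$g_1g_2\le ab. \tag{C-2}$$

**Tail bounds:** On the class we have $p(x|w)\le m^{-\alpha-\beta}$. The sum in (B-2) therefore gives $\mathbb E_t2^\imath\le m^{2-\alpha-\beta}/P_t$. By (B-1),
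$$\mathbb E_t\big(\imath-(2-\alpha-\beta)L\big)^+=O(1). \tag{C-3}$$

Next let $\imath'=\log\frac{p_t(Y|WX_1)}{p_t(Y|X_1)}$. Since $p_t(w,x_1)\le p(w)m^{-\alpha}/P_t$,
$$\mathbb E_t2^{\imath-\imath'}\le\sum_{w,x_1,y}p_t(w,x_1)\,p_t(y|x_1)\frac{p(y|w)}{p(y)}\le\frac{m^{1-\alpha}}{P_t}.$$
As in (B-3), $\mathbb E_t(\imath')^+\le I_t(W;Y|X_1)+1$. With (B-1), these give
$$\mathbb E_t\big(\imath-(1-\alpha)L\big)^+\le I_t(W;Y|X_1)+O(1). \tag{C-4}$$
The same holds with $\beta,X_2$ in place of $\alpha,X_1$.

**Optimization:** Let $q=\lim\Pr_t[\imath>\kappa L]$. If $q=0$, the class contributes $o(L)$ by (C-3). Otherwise put $z=\lim\mathbb E_t[\imath\mid\imath>\kappa L]/L$. Then $\mathbb E_t(\imath-\kappa L)^+/L\to q(z-\kappa)$, and (C-3) and (C-4) imply
$$z\le2-\alpha-\beta,\qquad g_1\ge q(z-1+\alpha),\qquad g_2\ge q(z-1+\beta).$$

Put $\zeta=z-2\delta$. If $\zeta\le1$, then $q(z-\kappa)\le1-\kappa+2\delta\le\psi(\kappa)+2\delta$.

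If $\zeta>1$, then (C-2) and the Cauchy–Schwarz inequality give
$$ab\ge q^2(\zeta-1+a)(\zeta-1+b)\ge q^2\big(\zeta-1+\sqrt{ab}\big)^2.$$
Since $\sqrt{ab}\le(a+b)/2\le1-\zeta/2$, it follows that $q\le(2-\zeta)/\zeta$. By (5), again $q(z-\kappa)\le\psi(\kappa)+2\delta$.

Average over the classes in (C-1) and let $\delta\to0$. ∎

## APPENDIX D
## PROOF OF THE LOWER BOUND IN THEOREM 3 AND OF THEOREM 4

**Inputs:** Fix $z\in(\max\{1,\kappa\},2)$ and an integer $t\ge2$. Put $\alpha=1-z/2\in(0,\frac12)$, and fix $\eta>0$ such that
$$\gamma=\alpha-\eta(1-\alpha)>0.$$
Equivalently, $\eta<(2-z)/z$. Let $k=\lfloor m^\alpha\rfloor$, and let $n$ be a prime in $[m^{1-\alpha}/2,\,m^{1-\alpha}]$. For large $m$ we have $2k\le n$.

The letters of sender 1 are the lines of the plane $\mathbb F_n^2$ with slopes $1,\dots,k$. Those of sender 2 are the lines with slopes $k+1,\dots,2k$. Each sender has $kn\le m$ letters, and two lines of different senders meet in exactly one point. Given $\Gamma\subseteq\mathbb F_n^2$, call an input pair admissible if that point lies in $\Gamma$.

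*Lemma 2:* For large $m$ there is a set $\Gamma$ with $|\Gamma|\ge\frac12n^{2-2/t}$ and the following property. For any $t$ distinct letters of one sender, at most $(t+1)^2k$ letters of the other are admissible with all of them.

*Proof:* Include each point independently with probability $n^{-2/t}$. By Chebyshev's inequality, the size bound holds with probability tending to one.

Fix $t$ lines of one sender and a slope of the other. At most $\binom t2$ lines of that slope pass through a point common to two of the fixed lines. Each remaining line meets the fixed lines in $t$ distinct points, all of which lie in $\Gamma$ with probability $n^{-2}$. These events are independent, since parallel lines are disjoint. The probability that at least $2t+2$ of them occur is at most $(n\cdot n^{-2})^{2t+2}$.

There are at most $2k(kn)^t\le n^{2t+1}$ choices of lines and slope. So, with probability at least $1-1/n$, every such choice gives at most $\binom t2+2t+1\le(t+1)^2$ lines. Sum over the $k$ slopes. ∎

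Fix this $\Gamma$. Suppose that a fraction at least $\varepsilon$ of a rectangle $A\times B$ is admissible and that $|A|,|B|\ge2t/\varepsilon$. Count the pairs formed by a $t$-subset of $A$ and a letter of $B$ admissible with all of it. Convexity gives $|B|\binom{\varepsilon|A|}{t}\le\binom{|A|}t(t+1)^2k$. This bound and its mirror image yield
$$|A|,|B|\le(2/\varepsilon)^t(t+1)^2k. \tag{D-1}$$

**The channel:** For an admissible pair, let $G=X$ and let $\Sigma$ be the pair of slopes. Otherwise let $G=\Sigma=*$. The output is $(1,G)$ with probability $\eta$ and $(0,\Sigma)$ with probability $1-\eta$. Thus
$$I(X;Y)=\eta H(G)+(1-\eta)H(\Sigma),$$
and the same holds conditionally on any cloud center.

Let $W$ be uniform on $\Gamma$, and let each sender choose uniformly among its $k$ lines through $W$. The output always reveals both slopes, and with probability $\eta$ it also reveals $W$. Hence
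$$(\eta\log|\Gamma|,\ \log k,\ \log k)\in\mathcal S,\qquad \log|\Gamma|\ge z(1-1/t)L-O(1). \tag{D-2}$$

**Converse:** Take any distribution (1) with at most $\lceil m^\kappa\rceil$ cloud letters. Define the level of $X_i$ as $\min\{\lfloor-\log p(X_i|W)\rfloor,\lceil2L\rceil\}$. Revealing both levels and whether the pair is admissible costs $O(\log L)$ bits.

Given $W$ and the levels, the inputs range over a rectangle $A\times B$. A top level occurs with probability at most $2/m$. On every other rectangle, the probabilities of two pairs differ by a factor of at most four. Take $\varepsilon=1/L$ and assign each outcome to the first of the following cases that applies.

1. The pair is inadmissible. Then $G$ and $\Sigma$ are constant.
2. A top level occurs, or the rectangle has admissible fraction below $\varepsilon$. This case has probability at most $2/m+4/L$, so it contributes $O(1)$ to either entropy.
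3. One side of the rectangle has fewer than $2tL$ letters. Then $G$ takes at most $2tLm$ values and $\Sigma$ at most $2tLk$.
4. Otherwise (D-1) applies, and both entropies are at most $2\log k+O(\log L)$.

Let $s$ be the probability of case 3. Uniformly over the distribution,
$$H(G|W)\le sL+2(1-s)\log k+o(L),$$
$$H(\Sigma|W)\le s\log k+2(1-s)\log k+o(L).$$
Also $H(G)\le H(W)+H(G|W)$ and $H(\Sigma)\le\log(k^2+1)$. Therefore (2-3) and (2-4) imply
$$R_1+R_2\le2\log k-s\gamma L+o(L), \tag{D-3}$$
$$R_0+R_1+R_2\le2\log k+\eta(\kappa+s)L+o(L). \tag{D-4}$$

**Completion of Theorem 3:** At $R_1=R_2=\log k$, (D-3) forces $s=o(1)$. Then (D-4) gives $R_0\le\eta\kappa L+o(L)$. Comparing with (D-2),
$$\liminf_{m\to\infty}\frac{\Lambda_{\rm MACC}(m,\lceil m^\kappa\rceil)}{L}\ge\eta\big(z(1-1/t)-\kappa\big).$$
Let $t\to\infty$ and $\eta\uparrow(2-z)/z$, and take the supremum over $z$. The result is $\psi(\kappa)$. ∎

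**Completion of Theorem 4:** Take $z=1+\kappa/2$, so that $\alpha=(2-\kappa)/4$, and take $\eta=\alpha/2$. Then $\gamma\ge\eta$ and $\eta(z-\kappa)=(2-\kappa)^2/16$.

Reduce each rate in (D-2) by $\Delta$. For large $t$ and $m$, all three remain positive. If the reduced triple lay in $\mathcal S_{\lceil m^\kappa\rceil}$, then (D-3) would give $s\eta L\le2\Delta+o(L)$. By (D-2) and (D-4), it would follow that
$$\frac{5\Delta}{L}\ge\frac{(2-\kappa)^2}{16}-\frac{\eta z}{t}-o(1).$$
But $5\Delta/L=(2-\kappa)^2/20$. This is a contradiction for a sufficiently large fixed $t$ and all large $m$. ∎
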